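\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\COP}{\mathcal{COP}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title{A short proof of strong duality\\ in linear copositive programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the extended dual of a linear copositive problem introduced by
O.~Kostyukova and T.~Tchemisova. We give a short, self-contained proof of their theorem
that this dual has no gap and attains its value, with no constraint qualification. The
proof rests on one least-norm argument. It uses no semi-infinite optimality conditions,
no regularization of the primal problem, and no algorithm whose termination has to be
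established.

The primal optimal value need only be finite. A further dimension count shows that
$\min\{n,p(p+1)/2\}$ block constraints suffice for a problem with $n$ variables and
matrices of order $p$. The bound $n$ is sharp.
\end{abstract}

\section{Introduction}

A linear {\it Copositive Programming} problem asks for the minimum of a linear function
under the condition that an affine matrix function is {\it copositive}, that is, its
quadratic form is non-negative on the non-negative orthant. Many hard quadratic and
combinatorial problems can be written in this way; see the survey \cite{Bomze}.

As in {\it Semidefinite Programming} (SDP), the Lagrange dual of such a problem may have a
positive gap, or no optimal solution, unless a {\it constraint qualification} (CQ) holds.
The facial reduction of J.~Borwein and H.~Wolkowicz \cite{BW} removes these defects for
any conic problem, but in terms of a cone that is not given explicitly. For SDP, an
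explicit CQ-free dual was found by M.~Ramana \cite{Ramana}, and other derivations are
given in \cite{RTW,LP,Pataki2}. G.~Pataki \cite{Pataki} extended it to the so-called nice
cones, and H.~Hu \cite{Hu} recently applied this extension to second-order cones. The
copositive cone is not facially exposed, and hence is not nice.

For copositive problems, CQ-free duality was developed by O.~Kostyukova, T.~Tchemisova
and O.~Dudina \cite{KTD} by means of {\it immobile indices}, the indices of the
constraints that are active on the whole feasible set. In \cite{KT}, the first two of
these authors formulated an {\it extended dual problem} that involves only the initial
data and an integer $m_0$. They proved that strong duality holds for some finite $m_0$.

Their proof first describes the feasible set by an index set from which a neighborhood of
some immobile indices has been removed. It then solves a sequence of auxiliary
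{\it Semi-Infinite Programming} (SIP) problems, applies a multiplier theorem to each of
them, and modifies the multipliers by an inner procedure called DAM. A separate lemma
shows that the process stops. The later regularization algorithm of \cite{KT-reg} follows
the same scheme. The estimate $m_0\le 2n$ was obtained in
\cite{KT-exact}.\footnote{This estimate is quoted from memory. The text of
\cite{KT-exact} was not available to us, and our comparison of proofs refers to the
preprint versions of \cite{KT,KT-reg}.}

In this paper, we prove the theorem of \cite{KT} without these constructions. The
extended duals with $m_0=0,1,2,\dots$ define convex cones $K_0\subset K_1\subset\cdots$ in
$\R^{n+1}$, and strong duality means that a certain vector belongs to one of them. By
separation, this vector belongs to the closure of $K_0$. We show directly that the
{\it union} of the cones contains this closure. Since a point of the union lies in one of
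its members, the finiteness of $m_0$ needs no further proof.

Several ingredients have known sources. Enlarging the dual cone step by step is the conic
expansion of Z.-Q.~Luo, J.~Sturm and S.~Zhang \cite{LSZ}, and counting dimensions is the
usual way to bound the number of such steps. Subtracting from an index another one whose
support it contains is the basic operation of the procedure DAM in \cite{KT}; here it is
performed only once. Choosing points of least norm and shortening them if they diverge is
the device used by E.~Blum and W.~Oettli \cite{BO} to prove the Frank--Wolfe theorem. The
cone $K_0$ is also used in \cite{KTD-unif} to study uniform duality. Our contribution is
Lemma \ref{L-key} with its direct proof, the application of this lemma to the union of
the cones, and the resulting sharp estimate of $m_0$.

The remaining sections are arranged in the following way. Section 2 states the problem
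and proves the two facts we need about the closure of $K_0$. Section 3 recalls the
extended dual, proves weak and strong duality, and estimates $m_0$. Section 4 adapts the
argument to SDP, and Section 5 concludes.

\section{The linear copositive problem}\label{S-primal}

We keep the notation of \cite{KT} where possible. Let $\R^p_+$ be the non-negative orthant
and $\mathcal S(p)$ the space of symmetric $p\times p$ matrices. For $Y\in\R^{p\times p}$
and $A\in\mathcal S(p)$, put $Y\bullet A:={\rm trace}(YA)$. Inequalities between vectors
or matrices are entrywise, $\|\cdot\|$ is the Euclidean (Frobenius) norm, and $\cl$
denotes the closure. The {\it support} of a vector is the set of positions of its nonzero
entries. The cones of copositive and of completely positive matrices are
\begin{align*}
\COP^p&:=\{A\in\mathcal S(p):\ t^\top At\ge0\ \ \forall t\in\R^p_+\},\\
\CP^p&:=\{\text{finite sums of matrices } tt^\top \text{ with } t\in\R^p_+\}.
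\end{align*}

We use three textbook facts about convex cones in $\R^N$ (see \cite{Rock}):
\begin{itemize}
\item if a point lies outside a closed convex cone, then some linear function is negative
at this point and non-negative on the cone (separation);
\item a non-negative combination of vectors is a non-negative combination of at most $N$
of them (Carath\'eodory's theorem);
\item a finitely generated convex cone is closed.
\end{itemize}

Given $A_0,\dots,A_n\in\mathcal S(p)$ and $c\in\R^n$, the primal problem is
\begin{equation}\label{P}
\min_x\ c^\top x\quad\text{s.t.}\quad
\mathcal A(x):=A_0+\sum_{j=1}^n x_jA_j\in\COP^p .
\end{equation}
Let $X$ be its feasible set and $v:=\inf\{c^\top x:\ x\in X\}$ its optimal value. Define a
linear map $a:\R^{p\times p}\to\R^{n+1}$ and a convex cone $K_0$ by
$$
a(Y):=(Y\bullet A_0,\ Y\bullet A_1,\dots,Y\bullet A_n),\qquad K_0:=a(\CP^p).
$$
Since the matrices $A_j$ are symmetric, $a(Y^\top)=a(Y)$.

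The first statement is the classical asymptotic Farkas lemma. We include its proof.

\begin{proposition}\label{P-farkas}
If $v$ is finite, then $(-v,c)\in\cl K_0$.
\end{proposition}
{\bf Proof.} Otherwise, separation gives $(z_0,z)\in\R\times\R^n$ such that the matrix
$B:=\sum_{j=0}^n z_jA_j$ is copositive and $\delta:=vz_0-c^\top z>0$. After scaling, we may
assume that $|z_0|<1$. For every $x\in X$,
$$
\mathcal A\Bigl(\frac{x+z}{1+z_0}\Bigr)=\frac{\mathcal A(x)+B}{1+z_0}\in\COP^p,
$$
and therefore $c^\top(x+z)\ge v(1+z_0)$. Thus $c^\top x\ge v+\delta$ for all $x\in X$,
contrary to the definition of $v$. \hfill$\Box$

\medskip

The next lemma is the core of the paper. The cone $K$ in it is not assumed to be closed.

\begin{lemma}\label{L-key}
Let $K\subset\R^{n+1}$ be a convex cone such that $K_0\subset K$ and, for all
$\tau,\lambda\in\R^p_+$,
\begin{equation}\label{sat}
-a(\tau\tau^\top)\in K\quad\Longrightarrow\quad a(\tau\lambda^\top)\in K .
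\end{equation}
Then $\cl K_0\subset K$.
\end{lemma}
{\bf Proof.} Put $Z:=\{\tau\in\R^p_+\setminus\{0\}:\ -a(\tau\tau^\top)\in K\}$. Form a
finite set $F\subset Z$ by choosing one vector for each support that occurs in $Z$, and let
$$
Q:=\Bigl\{\sum_{\tau\in F}a(\tau\lambda_\tau^\top):\ \lambda_\tau\in\R^p_+\Bigr\}
\qquad(Q:=\{0\}\text{ if }F=\emptyset).
$$
The convex cone $Q$ is finitely generated, hence closed, and $Q\subset K$ by (\ref{sat}).

Let $y_k\to y$ with $y_k\in K_0$. Consider the system
\begin{equation}\label{sys}
V\in\R^{p\times(n+1)},\qquad V\ge0,\qquad y_k-a(VV^\top)\in Q .
\end{equation}
Its solution set is closed. It is also nonempty, since by Carath\'eodory's theorem
$y_k=a(VV^\top)$ for some $V\ge0$ of this size. Let $V_k$ be a solution of least norm. If
the sequence $(V_k)$ has a cluster point $V$, then
$y\in a(VV^\top)+Q\subset K_0+Q\subset K$, as required.

Suppose that it has none. Then $\|V_k\|\to\infty$, and after passing to a subsequence,
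$V_k/\|V_k\|\to\bar V$ with $\bar V\ge0$, $\bar V\ne0$. Dividing the inclusion in
(\ref{sys}) by $\|V_k\|^2$ and taking the limit, we get $-a(\bar V\bar V^\top)\in Q$. Let
$t$ be a nonzero column of $\bar V$. Then $\bar V\bar V^\top-tt^\top\in\CP^p$, so
$$
-a(tt^\top)=-a(\bar V\bar V^\top)+a(\bar V\bar V^\top-tt^\top)\in Q+K_0\subset K .
$$
Hence $t\in Z$, and some $\tau\in F$ has the same support as $t$.

Let $u_k$ be the column of $V_k$ in the position of $t$. Its entries on the support of
$t$ tend to $+\infty$, so $u_k\ge\tau$ for a large $k$. Replace this column by $u_k-\tau$.
The new matrix is non-negative and has a strictly smaller norm. It still solves
(\ref{sys}), because the replacement adds to $y_k-a(V_kV_k^\top)$ the vector
$$
a(u_ku_k^\top)-a\bigl((u_k-\tau)(u_k-\tau)^\top\bigr)
=a\bigl(\tau(2u_k-\tau)^\top\bigr)\in Q .
$$
This contradicts the choice of $V_k$. \hfill$\Box$

\section{The extended dual problem}\label{S-dual}

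For an integer $m_0\ge0$, the extended dual of \cite{KT} is
\begin{equation}\label{D}
\begin{aligned}
\max\quad&-(U+W_{m_0})\bullet A_0\\
\text{s.t.}\quad&(U+W_{m_0})\bullet A_j=c_j,\ \ j=1,\dots,n;\qquad U\in\CP^p,
\end{aligned}
\end{equation}
where $W_0=0$ and the variables $U_m,D_m\in\mathcal S(p)$, $W_m\in\R^{p\times p}$ are
subject to
\begin{equation}\label{chain}
a(U_m+W_{m-1})=0,\qquad
M_m:=\begin{pmatrix}U_m&W_m\\ W_m^\top&D_m\end{pmatrix}\in\CP^{2p},
\qquad m=1,\dots,m_0 .
\end{equation}
We always regard (\ref{chain}) as a part of problem (\ref{D}).

Call a sequence $M_1,\dots,M_{m_0}$ satisfying (\ref{chain}) a {\it chain} of length
$m_0$. For $m\ge0$, put
$$
K_m:=\{a(U+W_m):\ U\in\CP^p,\ \ M_1,\dots,M_m\text{ is a chain}\}.
$$
For $m=0$ this is the cone $K_0$ of Section \ref{S-primal}. Each $K_m$ is a convex cone,
being a linear image of one. A zero matrix can be placed in front of any chain, so
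$K_m\subset K_{m+1}$. By definition,
\begin{equation}\label{transl}
\text{problem (\ref{D}) has a feasible solution of value }w
\iff(-w,c)\in K_{m_0}.
\end{equation}

\begin{lemma}[Weak duality]\label{L-weak}
If $x\in X$, $m_0\ge0$ and $(y_0,y)\in K_{m_0}$, then $y_0+y^\top x\ge0$. In particular,
every feasible solution of (\ref{D}) satisfies $c^\top x\ge-(U+W_{m_0})\bullet A_0$.
\end{lemma}
{\bf Proof.} Let $A:=\mathcal A(x)\in\COP^p$. We show by induction that $W_m\bullet A\ge0$
along any chain. This is true for $m=0$. If it is true for $m-1$, then (\ref{chain}) gives
$U_m\bullet A=-W_{m-1}\bullet A\le0$. For $\ep>0$, the matrix
$(I\ \ \ep I)M_m(I\ \ \ep I)^\top$ belongs to $\CP^p$, and so
$$
0\le U_m\bullet A+2\ep\,W_m\bullet A+\ep^2D_m\bullet A
\le 2\ep\,W_m\bullet A+\ep^2D_m\bullet A .
$$
Dividing by $\ep$ and letting $\ep\to0$, we obtain $W_m\bullet A\ge0$. Finally, if
$(y_0,y)=a(U+W_{m_0})$, then $y_0+y^\top x=(U+W_{m_0})\bullet A\ge0$. \hfill$\Box$

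\begin{lemma}[Strong duality]\label{L-strong}
If $v$ is finite, then for some finite $m_0$ problem (\ref{D}) has a feasible solution of
value $v$.
\end{lemma}
{\bf Proof.} For all $m\ge0$ and $\tau,\lambda\in\R^p_+$, we have
\begin{equation}\label{step}
-a(\tau\tau^\top)\in K_m\quad\Longrightarrow\quad a(\tau\lambda^\top)\in K_{m+1}.
\end{equation}
Indeed, let $-a(\tau\tau^\top)=a(U+W_m)$ for some $U\in\CP^p$ and some chain
$M_1,\dots,M_m$. The matrix
$$
M_{m+1}:=\begin{pmatrix}U&0\\0&0\end{pmatrix}
+\begin{pmatrix}\tau\\ \lambda\end{pmatrix}
\begin{pmatrix}\tau\\ \lambda\end{pmatrix}^{\!\top}\in\CP^{2p}
$$
has the blocks $U_{m+1}=U+\tau\tau^\top$ and $W_{m+1}=\tau\lambda^\top$. Since
$a(U_{m+1}+W_m)=0$, it extends the chain, and (\ref{step}) follows.

The union $K:=\bigcup_{m\ge0}K_m$ of nested convex cones is a convex cone, and by
(\ref{step}) it satisfies (\ref{sat}). Proposition \ref{P-farkas} and Lemma \ref{L-key}
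give $(-v,c)\in\cl K_0\subset K$. Thus $(-v,c)\in K_{m_0}$ for some $m_0$, and
(\ref{transl}) applies. \hfill$\Box$

\medskip

Lemmas \ref{L-weak} and \ref{L-strong} already prove Theorem 1 of \cite{KT} in full. The
next lemma is needed only to make $m_0$ explicit. Put
$$
d:=\dim{\rm span}\{A_1,\dots,A_n\}\le\min\{n,\ p(p+1)/2\}.
$$

\begin{lemma}\label{L-bound}
If $v$ is finite, then $(-v,c)\in K_d$.
\end{lemma}
{\bf Proof.} The sets $L_m:=K_m\cap(-K_m)$ are nested subspaces. Suppose first that
$L_m=L_{m+1}$ for some $m<d$. If $\tau\in\R^p_+$ and $-a(\tau\tau^\top)\in K_{m+1}$, then,
as $a(\tau\tau^\top)\in K_0$, we have $-a(\tau\tau^\top)\in L_{m+1}=L_m\subset K_m$. By
(\ref{step}), the cone $K_{m+1}$ therefore satisfies (\ref{sat}). Hence
$(-v,c)\in\cl K_0\subset K_{m+1}\subset K_d$.

Otherwise $\dim L_d\ge d$. Fix $\bar x\in X$ and consider the $d$-dimensional subspace
$$
R:=\{(Y\bullet A_1,\dots,Y\bullet A_n):\ Y\in\R^{p\times p}\}.
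$$
By Lemma \ref{L-weak}, $L_d\subset\{(-y^\top\bar x,\,y):\ y\in R\}$, and comparing
dimensions shows that the two subspaces coincide. Proposition \ref{P-farkas} implies
$c\in R$, so $(-c^\top\bar x,c)\in K_d$. By Lemma \ref{L-weak} again,
$c^\top x\ge c^\top\bar x$ for all $x\in X$, that is, $c^\top\bar x=v$. \hfill$\Box$

\begin{remark}\label{R-sharp}\rm
For every $n\ge1$ there is a problem that requires $m_0\ge n$. It has the staircase form
familiar from SDP (cf.\ \cite{Sturm}). Let $p=n+1$, $c^\top x=x_n$, and
$$
t^\top\mathcal A(x)t=t_p^2+2t_p\sum_{j=1}^n x_jt_j-\sum_{j=1}^{n-1}x_jt_{j+1}^2 .
$$
In a copositive matrix the diagonal is non-negative, and so is every row whose diagonal
entry is zero. Applying this to the rows $1,\dots,n$ in turn, we find that
$X=\{(0,\dots,0,x_n):\ x_n\ge0\}$, so $v=0$.

Suppose that (\ref{D}) has a feasible solution of value $0$ with $m_0<n$. Put
$U_{m_0+1}:=U$ and $Y_m:=U_m+W_{m-1}$. For $m=1,\dots,m_0+1$, we have
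$Y_m\bullet A_j=0$ for $0\le j<n$, that is,
\begin{equation}\label{ex}
(Y_m)_{pp}=0,\qquad (Y_m)_{j+1,j+1}=(Y_m)_{jp}+(Y_m)_{pj},\quad 1\le j<n .
\end{equation}
Assume that the rows $m,\dots,p$ of $W_{m-1}$ vanish, as they do for $m=1$. Then
$(U_m)_{pp}=0$. Since $U_m$ is positive semidefinite, its last row and column vanish, and
so
\begin{equation}\label{ex2}
(Y_m)_{jp}+(Y_m)_{pj}=0,\quad m\le j\le n .
\end{equation}
By (\ref{ex}), $(U_m)_{ii}=(Y_m)_{ii}=0$ for all $i>m$. If $m\le m_0$, the positive
semidefiniteness of $M_m$ now forces the rows $m+1,\dots,p$ of $W_m$ to vanish. By
induction, (\ref{ex2}) holds for $m=m_0+1\le n$. Taking $j=n$ gives
$(U+W_{m_0})\bullet A_n=0$, whereas $c_n=1$.
\end{remark}

Combining Lemmas \ref{L-weak}--\ref{L-bound} with (\ref{transl}), we arrive at the
theorem of \cite{KT} in a somewhat stronger form.

\begin{theorem}\label{T}
For every $m_0\ge0$, weak duality holds between problems (\ref{P}) and (\ref{D}). Let
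$m_0\ge d$, for instance $m_0=\min\{n,p(p+1)/2\}$. If the optimal value $v$ of (\ref{P})
is finite, then (\ref{D}) has an optimal solution
$(U^0_m,W^0_m,D^0_m,\ m=1,\dots,m_0;\ U^0)$, and its value is $v$. In particular, if
(\ref{P}) has an optimal solution $x^0$, then
$$
c^\top x^0=-(U^0+W^0_{m_0})\bullet A_0 .
$$
\end{theorem}

\section{The case of linear SDP}

Replace $\COP^p$, $\CP^p$ and $\CP^{2p}$ in (\ref{P}), (\ref{D}) and (\ref{chain}) by the
cones of positive semidefinite matrices of the same orders. The resulting dual is the
problem (ED) of \cite[Section 4]{KT}, which is shown there to be equivalent to the dual
of \cite{Ramana,RTW}. Strong duality for it is therefore known, and our argument gives
another proof.

One replaces $\R^p_+$ by $\R^p$ throughout and drops the condition $V\ge0$. Only two
steps change, both in the proof of Lemma \ref{L-key}.
\begin{itemize}
\item Take $F:=Z$ and let $Q$ consist of all finite sums of the vectors
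$a(\tau\lambda^\top)$ with $\tau\in Z$, $\lambda\in\R^p$. Then $Q$ is a subspace, and
hence is closed.
\item In the last paragraph, take $\tau:=t$. Since $t^\top u_k\to+\infty$, we have
$\|u_k-t\|<\|u_k\|$ for large $k$.
\end{itemize}
Thus Theorem \ref{T} holds for SDP as well. The only extra step in the copositive case is
the choice of one vector for each support.

\section{Conclusions}

Strong duality for the extended dual of a linear copositive problem follows from
separation and two observations. Adding one block to a chain gives the implication
(\ref{step}), and a convex cone that contains $K_0$ and is stable under this implication
contains $\cl K_0$. The same observations show that $m_0=n$ is always enough, and by
Remark \ref{R-sharp} no smaller bound depending on $n$ alone is possible. We have not
determined the best bound depending on $p$ alone. By Remark \ref{R-sharp} and
Theorem \ref{T}, it lies between $p-1$ and $p(p+1)/2$.

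\end{document}
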